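# The Minimax Regret of Low-Rank Dynamic Pricing with Latent Product Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pricing of $N$ products over $T$ rounds when their linear demand curves change adversarially within an unknown subspace of dimension $d$. Mueller, Syrgkanis and Taddy bounded the regret in this problem by $O(Q\,d\,T^{3/4})$, where $Q$ is an inverse signal-to-noise ratio that can be arbitrarily large. We give an efficient algorithm with regret $\widetilde O(d^{1/4}T^{3/4}+d^{3/2}\sqrt T)$. It needs no spectral condition, uses only a second moment of the noise, and depends on $N$ only through logarithms. We also prove a lower bound of order $\min\{T,(d\log N)^{1/4}T^{3/4}\}$ for $d\ge2$ and large $N$. For such $N$ and $T\ge d^5$, this determines the minimax regret up to logarithmic factors.

## 1 Introduction

A seller posts a vector of prices $p_t\in\mathcal S\subset\mathbb R^N$ in each round $t=1,\dots,T$ and then observes the demands

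$$q_t=c_t-B_tp_t+\epsilon_t. \tag{1}$$

The baseline demands $c_t$ and the asymmetric elasticity matrices $B_t$ are unknown and may differ in every round, while $\epsilon_t$ is noise. With $R_t(p_t)=-\langle q_t,p_t\rangle$ denoting negative revenue, a pricing strategy is judged by its regret

$$\mathrm{Reg}=\max_{p\in\mathcal S}\ \mathbb E\sum_{t=1}^T\big[R_t(p_t)-R_t(p)\big].$$

Mueller, Syrgkanis and Taddy (2019) proposed that $c_t$ and $B_t$ be governed by $d\ll N$ latent product features. Their main result (Theorem 3 of that paper) bounds the regret of their OPOL algorithm by

$$C\,Q\,rb(4r+1)\,d\,T^{3/4},\qquad Q=\max\Big\{1,\ \sigma^2\,\frac{2\sigma_1+1}{\sigma_d^2}\Big\}. \tag{2}$$

Here $r,b,\sigma$ measure the sizes of the prices, the demand parameters and the noise. The numbers $\sigma_1,\sigma_d$ are the extreme singular values of the $N\times d$ matrix $\bar{\mathbf Q}^*$ whose $j$th column averages the noise-free demands over the rounds $t\equiv j \pmod d$.

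The model places no limit on $Q$. For instance, suppose $d\ge 2$, $B_t=0$, and $c_t$ is a fixed vector plus $\varepsilon$ times the $j$th feature direction in rounds $t\equiv j$. Then $Q\ge\sigma^2/\varepsilon^2$, so (2) can be vacuous in a nearly stationary market. This leaves open what regret can be guaranteed from low rank alone.

Treating $r,b,\sigma$ as constants for now, we prove three results.

- If $Q$ is bounded after a short warm-up, a simple reduction to known methods gives regret $\widetilde O(d\sqrt{QT}+d^{3/2}\sqrt T)$, free of $N$ (Theorem 1).
- In **every** low-rank market, a new algorithm has regret $\widetilde O(d^{1/4}T^{3/4}+d^{3/2}\sqrt T)$ (Theorem 2, our main result). At the cost of logarithmic factors, this removes $Q$ from (2) and lowers the coefficient of $T^{3/4}$ from $d$ to $d^{1/4}$.
- Neither exponent in $d^{1/4}T^{3/4}$ can be improved, and no sublinear bound can be free of both $Q$ and $N$ (Theorem 3).

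Proofs appear in Appendix A, and Appendix B lists the notation. We write $C,c$ for positive universal constants that may vary between occurrences, and $\widetilde O$ hides powers of $\log(NT)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

## 2 Related Work

To our knowledge, (2) is the best previous guarantee for this model that does not grow polynomially with $N$. Sethuraman and Lakshminarayanan (2026) obtain $\widetilde O(\sqrt d\,T^{3/4})$ regret in a related model whose features are observed. Both papers build on the gradient estimator of Flaxman et al. (2005).

General bandit convex optimization admits $\sqrt T$ regret (Bubeck et al., 2017), and Bakhtiari et al. (2026) attain $\widetilde O(N^{3/2}\sqrt T)$ in dimension $N$. This gives $\widetilde O(d^{3/2}\sqrt T)$ for known features, but with latent features it is vacuous once $N\ge T^{1/3}$. Lattimore (2021) treats losses with one hidden direction under scalar feedback, where the ambient dimension again enters polynomially. Hazan et al. (2016) learn an unknown subspace of losses under full information.

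Our method for finding features is a form of Oja's (1982) iteration, or of the noisy power method (Hardt and Price, 2014). Huang et al. (2021) applied the latter to stochastic bandits, and Garber (2023) analyzed the former for changing symmetric matrices with common eigenvectors. Our matrices are asymmetric, need not commute, and are each queried once.

Several other ideas are borrowed. We use a doubling argument of Domar (1957), and the fact that the log-modulus of a Hardy martingale is a submartingale (see Garling, 1988). Cancelling estimation error against a negative term produced by a barrier is in the spirit of Lee et al. (2020). The determinant potential in our lower bound is inspired by the query lower bounds for PCA of Simchowitz et al. (2018).

## 3 Low Rank Demand Model

Following Mueller et al. (2019), we take $c_t=Uz_t$ and $B_t=UV_tU^\top$ in (1), for an unknown feature matrix $U\in\mathbb R^{N\times d}$. We assume:

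- **(A1)** $\|z_t\|\le b$, $\|V_t\|\le b$ and $V_t+V_t^\top\succeq0$. The sequence $(z_t,V_t)$ is arbitrary, but fixed before pricing begins.
- **(A2)** $U^\top U=I_d$.
- **(A3)** $\mathcal S=\{p:\|p\|\le r\}$ with $r\ge1$.
- **(A4)** The $\epsilon_t$ are independent of one another and of the seller's randomization, with $\mathbb E\epsilon_t=0$ and $\mathbb E\|\epsilon_t\|^2\le\sigma^2$.

The seller knows $d,b,r$, $\sigma>0$ and $T\ge2$. We write $\nu=1+\sigma/(br)$.

The proof of (2) takes the coordinates of $\epsilon_t$ to be i.i.d. sub-Gaussian with parameter $\sigma^2/N$. That implies (A4) up to a constant factor in $\sigma$. Condition (A4) also allows heavy tails and any correlation between products. Some control of the total variance is needed: with unit variance in each coordinate, Theorem 3 gives linear regret for large $N$.

**Rescaling.** Dividing prices by $r$ and demands by $br$ divides regret by $br^2$ and reduces the problem to $b=r=1$. The algorithm and all proofs use these units, in which $\nu=1+\sigma$. Let $E=\mathrm{span}(U)$ and $S_t=(B_t+B_t^\top)/2\succeq 0$. The expected loss is

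$$f_t(p)=p^\top S_tp-c_t^\top p .$$

It is convex and depends only on the projection $P_Ep$. On the unit ball it is $3$-Lipschitz with $|f_t|\le2$. At any feasible price, $\mathbb E\|q_t\|^2\le4\nu^2$.

## 4 Methods

### 4.1 Features Revealed by Average Demands

We first consider the favorable situation underlying (2). Run any feasible strategy, such as OPOL, for $T_0$ rounds. Let $\widehat{\mathbf Q}$ and $\bar{\mathbf Q}^*$ hold the averages, by residue class modulo $d$, of the observed and the noise-free demands in those rounds. Afterwards, run a bandit algorithm on the feasible prices in the column span of $\widehat{\mathbf Q}$. Let $\mathcal R_d(T)$ bound that algorithm's regret within a given subspace of dimension at most $d$, over at most $T$ rounds.

**Theorem 1.** *Assume (A1)–(A4), and let $Q_0\ge1$ and $T_0=d\lceil\sqrt{Q_0T}\rceil\le T$. Suppose that after round $T_0$, almost surely, $\bar{\mathbf Q}^*$ has rank $d$ and $Q\le Q_0$. Then*

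$$\mathrm{Reg}\le 11\,br^2d\sqrt{Q_0T}+\mathcal R_d(T).$$

Bakhtiari et al. (2026) consider convex $[0,1]$-valued losses on a convex body in $\mathbb R^d$, observed with conditionally centered noise $\xi$ satisfying $\mathbb E e^{\xi^2}\le2$ conditionally. They prove regret $d^{3/2}\sqrt T\,\mathrm{polylog}(dT/\delta)$ with probability $1-\delta$. For sub-Gaussian$(\sigma^2)$ demand noise, we may therefore take $\mathcal R_d(T)=br^2\nu d^{3/2}\sqrt T\,\mathrm{polylog}(dT)$. Note that Theorem 1 evaluates $Q$ at time $T_0$, whereas (2) evaluates it at time $T$.

### 4.2 Arbitrary Latent Features

**Why weak features matter.** Take $d=2$, a small $a>0$, and

$$z_t=\begin{pmatrix}1\\0\end{pmatrix},\qquad V_t=\begin{pmatrix}1&2a\\0&a^2\end{pmatrix}.$$

In feature coordinates the loss is $(x+ay)^2-x$. Pricing the second feature well gains order $a$ per round. Yet the demand along that feature is only $-a^2y$, which is tiny unless the prices already point in its direction. The seller must amplify such a feature on purpose.

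**The algorithm.** OPOP (Online Pricing Optimization with Probes) maintains a growing subspace $H$ and a central price $\mu\in H$. We write $\Pi$ for the orthogonal projector onto $H^\perp$, and $s=1-\|\mu\|^2$ for the room left in the feasible set.

Occasional *survey rounds* estimate the gradient within $H$. They also accumulate the baseline demand outside $H$ in a vector $w^0$. All other rounds are *probe rounds*. These perturb the price within $H^\perp$ in order to run $L$ power iterations $w^1,\dots,w^L\in\mathbb C^N$. The step sizes are complex, which lets us study the product of the updates as a polynomial in the step size. Posted prices are always real. Whenever some $w^j$ grows long, it is added to $H$.

The parameters are

$$n=\lceil T/d\rceil,\quad \ell=\lceil\log_2T\rceil,\quad L=16\ell^3,\quad \eta=\frac1{16\nu\sqrt{L^3n}},\quad h=\lceil2\log(N/\eta)\rceil+5,$$

$$\kappa=h\ell^3\nu^{1/2}(d/T)^{1/4},\qquad \eta_0=\frac1{8\nu\sqrt{\kappa n}},\qquad \beta=\frac{\sqrt{\kappa/T}}{\nu d\ell}.$$

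If $\kappa>1/2$, the seller simply posts $0$ in every round. We otherwise have $\kappa\le1/2$, as assumed in Lemmas 1 and 2. A uniform unit vector in the zero subspace is understood to be $0$.

> **Algorithm 1: OPOP.** Start with $H=\{0\}$ and $\mu=0$. Repeat the following *epoch* until $T$ rounds have been played.
>
> 1. Set $w^0=\dots=w^L=0$. Draw $\lambda_1,\dots,\lambda_L$ independently and uniformly from the disc $\{\lambda\in\mathbb C:|\lambda|\le\eta\}$.
> 2. Make the current round $t$ a survey with probability $\kappa$, and a probe otherwise.
>    - **Survey.** Draw a uniform sign $\chi$ and a uniform unit vector $\xi\in H$. Post $p_t=(\chi\mu+\xi)/2$. Set
>    $$g_t=\kappa^{-1}(2+4\chi)(\dim H)\,R_t(p_t)\,\xi,\qquad w^0\leftarrow w^0+\eta_0\Pi q_t.$$
>    - **Probe.** Independently draw $\omega_1,\dots,\omega_L$ uniformly from the complex unit circle, and a uniform unit vector $\iota$ in the complexification of $H^\perp$. Post
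>    $$p_t=\mu+\frac{\sqrt s}{L}\sum_{j=1}^L\mathrm{Re}(\bar\omega_jw^j).$$
>    Set $g_t=0$ and $w^j\leftarrow w^j-2L\lambda_j\omega_j\Pi q_t+\eta\iota$ for $j=1,\dots,L$.
> 3. Replace $\mu$ by the projection of $\mu-\beta(g_t+\kappa\mu/s)$ onto the centered ball of radius $\sqrt{1-\kappa}$.
> 4. If $\|w^j\|>1$ for some $0\le j\le L$ (an *alarm*), enlarge $H$ by the real and imaginary parts of one such $w^j$ and end the epoch. Also end it if it has lasted $n$ rounds. Otherwise return to Step 2.

All prices are feasible, because a probe's perturbation is orthogonal to $\mu$ and has length at most $\sqrt s$. A round takes $O(N(L+\dim H))$ arithmetic operations. We write $H_t,\Pi_t,\mu_t,s_t$ for the values at the start of round $t$.

Two lemmas drive the analysis. The first says that $H$ stays small.

**Lemma 1.** *The number $K$ of epochs satisfies $\mathbb EK^2\le C(d\ell)^2$, and $\dim H_t\le2K$ for all $t$.*

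The second says that no direction outside $H$ can accumulate much elasticity before the epoch ends.

**Lemma 2.** *Condition on the history before an epoch, and fix a real unit vector $v\in H^\perp$. Then*

$$\mathbb E\sum_{t\in\mathrm{epoch}}\sqrt{s_t}\;v^\top S_tv\le Ch^2/\eta .$$

Probes are weak when $s_t$ is small. The term $\kappa\mu/s$ in Step 3 compensates for this by producing negative regret in those rounds. The algorithm never needs to recover all of $E$.

**Theorem 2.** *Assume (A1)–(A4), and let $\mathcal L=\log(NT)\log^3T$. The prices chosen by OPOP satisfy*

$$\mathrm{Reg}\le C\,br^2\Big[\mathcal L\,\nu^{1/2}d^{1/4}T^{3/4}+\mathcal L^2\,\nu\,d^{3/2}T^{1/2}\Big].$$

Under the condition $T>\frac94d^2$ required for (2), both $d^{1/4}T^{3/4}$ and $d^{3/2}T^{1/2}$ are at most $dT^{3/4}$. Up to logarithms, the first term in Theorem 2 dominates once $T\ge\nu^2d^5$.

### 4.3 A Matching Lower Bound

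**Theorem 3.** *There are universal constants $c,C_1>0$ with the following property. Let $2\le d\le T$, $N\ge C_1T^4$, $b=r=1$, $\sigma>0$ and $\epsilon_t\sim\mathcal N(0,\sigma^2I/N)$. For every pricing strategy, some market satisfying (A1)–(A4), with $V_t$ constant in time, has*

$$\mathrm{Reg}\ge c\min\Big\{T,\ \sigma^{1/2}(d\log N)^{1/4}T^{3/4}\Big\}.$$

This noise has exactly the form used in the proof of (2). For $b=r=1$, $d\ge 2$, $\sigma\ge1$, $T\ge\sigma^2d^5$ and $N\ge C_1T^4$, Theorems 2 and 3 show that the minimax regret is

$$\widetilde\Theta\big(\sigma^{1/2}d^{1/4}T^{3/4}\big).$$

## 5 Discussion

Low rank alone suffices to price a very large number of products with sublinear regret. Hiding the features has a real cost, however. The optimal exponent of $T$ rises from $1/2$ to $3/4$, and some dependence on $\log N$ becomes unavoidable.

Some gaps remain. Our bounds differ in their logarithmic factors, and we do not claim that the term $d^{3/2}\sqrt T$ or the threshold $N\ge C_1T^4$ is sharp. The upper bound uses both the round shape of $\mathcal S$ and the fact that the market is fixed in advance. We have not tuned the constants or tested the method empirically.

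## References

- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- Y. Domar. On the existence of a largest subharmonic minorant of a given function. *Arkiv för Matematik*, 1957.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- D. Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559, 2023.
- D. J. H. Garling. On martingales with values in a complex Banach space. *Math. Proc. Cambridge Philos. Soc.*, 1988.
- M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- E. Hazan, T. Koren, R. Livni and Y. Mansour. Online learning with low rank experts. *COLT*, 2016.
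- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.
- T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.
- C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
- J. Mueller, V. Syrgkanis and M. Taddy. Low-rank bandit methods for high-dimensional dynamic pricing. *NeurIPS*, 2019. arXiv:1801.10242.
- E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biology*, 1982.
- S. Sethuraman and C. Lakshminarayanan. Learning to price: interpretable attribute-level models for dynamic markets. arXiv:2602.00188, 2026.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
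- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs and Auxiliary Results

### A.1 Proof of Theorem 1

Let $D=\widehat{\mathbf Q}-\bar{\mathbf Q}^*$, and let $\Pi$ project onto the orthogonal complement of $\mathrm{span}(\widehat{\mathbf Q})$. Each column of $D$ averages $T_0/d$ noise vectors, so $\mathbb E\|D\|_F^2\le d^2\sigma^2/T_0$.

A unit vector $u\in E$ equals $\bar{\mathbf Q}^*y$ for some $\|y\|\le1/\sigma_d$, and then $\Pi u=-\Pi Dy$. Since $\sigma^2/\sigma_d^2\le Q_0$, we get $\mathbb E\|\Pi P_E\|^2\le Q_0d^2/T_0$.

For feasible $p$, the price $p'=(I-\Pi)P_Ep$ is feasible and lies in $\mathrm{span}(\widehat{\mathbf Q})$. Moreover,

$$f_t(p')-f_t(p)\le3\|P_E\Pi P_Ep\|\le3\|\Pi P_E\|^2 .$$

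The regret is thus at most $4T_0+3TQ_0d^2/T_0+\mathcal R_d(T)$. Finally, $d\sqrt{Q_0T}\le T_0\le2d\sqrt{Q_0T}$. ∎

### A.2 Proof of Lemma 1

Each epoch adds at most two dimensions to $H$, so only $K$ needs to be bounded.

Within an epoch, write $w^j=\Pi(x^j+e^j)$. Here $e^j$ sums the parts of the updates containing $\epsilon_t$ or $\iota$, and $x^j$ sums the parts containing $c_t-B_tp_t$. Thus $x^j$ lies in the complexification of $E$. Since $\kappa\ge1/T$,

$$\|x^j\|\le\max\{4L\eta n,\ 2\eta_0n\}\le T .$$

Each $e^j$ is a martingale. At the end of the epoch, conditionally on the history before it,

$$\mathbb E\sum_{j=0}^L\|e^j\|^2\le n\kappa\eta_0^2\nu^2+4nL^3\eta^2\nu^2=\frac1{32}.$$

Call the epoch *clean* if every $\|e^j\|\le1/4$ at its end. By Markov's inequality, each epoch is clean with conditional probability at least $1/2$.

Suppose a clean epoch ends by adding $w^j$ to $H$, and let $\Pi'$ be the new projector. Then $\|\Pi x^j\|\ge3/4$. Also $\Pi'w^j=0$, so $\|\Pi'x^j\|\le1/4$. Put

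$$\varepsilon=\frac1{16T^2},\qquad\Gamma=U^\top\Pi U+\varepsilon I,\qquad\Gamma'=U^\top\Pi'U+\varepsilon I.$$

Writing $x^j=Uy$, we have $y^*\Gamma y\ge9/16$ and $y^*\Gamma'y\le2/16$. Because $0\prec\Gamma'\preceq\Gamma$, the eigenvalues of $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ lie in $(0,1]$, and one of them is at most $2/9$. Hence $\det\Gamma'\le\frac14\det\Gamma$.

This determinant never increases and stays in $[\varepsilon^d,(1+\varepsilon)^d]$. So at most $d\log_4(1+16T^2)\le d(\ell+3)$ clean epochs end in an alarm. At most $d+1$ epochs end without one. There are therefore at most $6d\ell$ clean epochs, and $K$ is stochastically dominated by the number of fair coin tosses needed to see $6d\ell+1$ heads. That number has second moment at most $C(d\ell)^2$. ∎

### A.3 Proof of Lemma 2

We first show that accumulated elasticity makes the noise-free iteration expand for many step sizes.

**Lemma A.1.** *Let $A_1,\dots,A_m$, with $m\le n$, be real square matrices such that $\|A_i\|\le1$ and $A_i+A_i^\top\succeq0$. Suppose $\sum_iv^\top A_iv\ge50h^2/\eta$ for a real unit vector $v$. If $\lambda$ is uniform in the complex disc of radius $\eta$, then with probability at least $1/(8\ell^2)$,*

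$$\|(I+\lambda A_m)\cdots(I+\lambda A_1)\|\ge e^h .$$

*Proof.* Consider the real polynomial $\phi(z)=v^\top(I+z\eta A_m)\cdots(I+z\eta A_1)v$. It satisfies $\phi'(0)\ge50h^2$, and $|\phi|\le e^T$ on the closed unit disc. For $z\in[-1,0]$, positivity gives $\|I+z\eta A_i\|^2\le1+\eta^2$. Hence $|\phi(z)|\le e^{\eta^2n/2}\le2$ on that interval.

Suppose $|\phi|\le e^{h+1}$ throughout $|z|\le1/2$. By Cauchy's estimate, the $j$th coefficient of $\phi$ has modulus at most $2^je^{h+1}$. On $[-1/8,0]$, the terms of degree above $h$ then contribute at most $e^{h+1}4^{-h}/3\le1$. So the degree-$h$ truncation of $\phi$ is bounded by $3$ there.

Markov's polynomial inequality states that a polynomial of degree at most $h$, bounded by $M$ on an interval of length $l$, has derivative bounded by $2h^2M/l$ on that interval. It gives $\phi'(0)\le48h^2$, a contradiction.

The continuous subharmonic function $\psi=\max\{0,\log|\phi|-h\}$ therefore exceeds $1$ at some point $z_0$ with $|z_0|\le1/2$. We now use Domar's argument. Suppose that $\{\psi>0\}$ meets the unit disc in area less than $\pi/(8\ell^2)$, which is half the area of a disc of radius $1/(2\ell)$.

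By the sub-mean-value inequality, the closed disc of that radius about $z_0$ contains a point $z_1$ with $\psi(z_1)\ge2\psi(z_0)$. This step can be taken $\ell$ times in total without leaving the closed unit disc. It produces a point where $\psi>2^\ell\ge T$, contradicting $|\phi|\le e^T$. ∎

*Proof of Lemma 2.*

**Step 1: Fixing the matrices.** Condition further on the types of all subsequent rounds, and on the random draws and noise of the survey rounds. Probe observations affect neither $\mu$ nor $w^0$. So this conditioning determines when the epoch would end if alarms from $w^1,\dots,w^L$ were ignored, along with every $s_t$ until then.

Number the probe rounds up to that time by $i=1,2,\dots$. For the $i$th one, occurring at time $t$, put $A_i=\sqrt{s_t}\,\Pi B_t\Pi$, viewed as an operator on $H^\perp$. The $A_i$ are now deterministic, with $\|A_i\|\le1$ and $A_i+A_i^\top\succeq0$. The $\lambda_j$ and the randomness of the probe rounds keep their original laws.

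Give round $i$ the mass $v^\top A_iv\in[0,1]$. Split these rounds greedily into consecutive blocks with mass in $[50h^2/\eta,\ 50h^2/\eta+1]$, followed by a remainder of smaller mass.

Call $\lambda_j$ *good* for a block if the product in Lemma A.1 over that block has norm at least $e^h$. The probability that some block has no good step size is at most $Te^{-L/(8\ell^2)}\le1/T$. That event contributes at most $1$ to the expected mass. From now on, condition on step sizes for which it does not occur.

**Step 2: A submartingale.** Fix a block with last index $i_1$, and a step size $\lambda=\lambda_j$ that is good for it. Let $w_i$ be the value of $w^j$ after probe $i$, and let $\omega$ denote that round's $\omega_j$. Substituting (1) into the update and using $2\,\mathrm{Re}(\bar\omega w)=\bar\omega w+\omega\bar w$ gives

$$w_i=(I+\lambda A_i)w_{i-1}+\omega\,y_i+\omega^2\lambda A_i\bar w_{i-1}+\eta\iota, \tag{3}$$

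where

$$y_i=-2L\lambda\,\Pi(c_t-B_t\mu_t+\epsilon_t)+2\lambda A_i\sum_{1\le j'\le L,\ j'\ne j}\mathrm{Re}(\bar\omega_{j'}w^{j'}).$$

The vector $y_i$ involves neither $\omega$ nor $\iota$.

For $i$ in the block, let $F_i=(I+\lambda A_{i_1})\cdots(I+\lambda A_{i+1})$, with $F_{i_1}=I$. Let $i_0$ maximize $\|F_i\|$, and call the maximum $D$. Since $\lambda$ is good and each factor has norm at most $2$, we have $D\ge e^h/2$. Choose a unit vector $\varphi$ with $\|\varphi^*F_{i_0}\|=D$, and set $Z_i=\varphi^*F_iw_i$. By (3), for $i>i_0$,

$$Z_i=Z_{i-1}+\omega\,\varphi^*F_iy_i+\omega^2\lambda\,\varphi^*F_iA_i\bar w_{i-1}+\eta\,\varphi^*F_i\iota .$$

For $\omega$ uniform on the circle, Jensen's formula gives $\mathbb E\log|P(\omega)|\ge\log|P(0)|$ for every polynomial $P$. It also gives $\mathbb E\log|x+\omega y|=\log\max\{|x|,|y|\}$. The law of $\iota$ is invariant under multiplication by unit complex numbers. Averaging over such a multiplier and then over $\omega$, we obtain

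$$\mathbb E\big[\log|Z_i|\ \big|\ \text{past}\big]\ge\log|Z_{i-1}|\qquad(i>i_0). \tag{4}$$

In round $i_0$, keeping only the term containing $\iota$ gives instead

$$\mathbb E\big[\log|Z_{i_0}|\ \big|\ \text{past}\big]\ge\mathbb E\log|\eta\varphi^*F_{i_0}\iota|\ge\log(\eta D)-\tfrac12(1+\log N). \tag{5}$$

The last step uses $\mathbb E\log|\iota_1|^2=-\sum_{k=1}^{m-1}1/k$ for a coordinate of a uniform unit vector in $\mathbb C^m$. This holds because $|\iota_1|^2\sim\mathrm{Beta}(1,m-1)$ when $m\ge2$.

**Step 3: Each block ends the epoch with probability at least $1/2$.** Condition on any past in which the epoch reaches probe $i_0$. Let $\tau$ be the first index $i\ge i_0$ at which an alarm occurs, capped at $i_1$.

Up to $\tau$, each increment of $w_i$ has conditional second moment at most $(4L\eta\nu+\eta)^2\le1/n$. Since $\|w_{\tau-1}\|\le1$,

$$\mathbb E\log^+\|w_\tau\|\le\mathbb E\|w_\tau-w_{\tau-1}\|\le\Big(\mathbb E\sum_{i=i_0}^\tau\|w_i-w_{i-1}\|^2\Big)^{1/2}\le1.$$

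These moment bounds, together with (4) and (5), show that $\log|Z_{i\wedge\tau}|$ is an integrable submartingale for $i\ge i_0$. Define

$$Y=\log D+\log^+\|w_\tau\|-\log|Z_\tau| .$$

We have $Y\ge0$ because $|Z_\tau|\le D\|w_\tau\|$. Optional stopping and (5) give $\mathbb EY\le\log(N/\eta)+2$.

If no alarm occurs through round $i_1$, then $|Z_\tau|\le\|w_{i_1}\|\le1$. In that case $Y\ge h-1\ge2\log(N/\eta)+4$. By Markov's inequality, this has probability at most $1/2$.

**Step 4: Summing the masses.** By Step 3, the expected number of pieces entered (blocks or remainder) is at most $2$. The expected mass of the epoch's probe rounds is thus at most $2(50h^2/\eta+1)+1$.

Now remove the extra conditioning. Both $s_t$ and the event that round $t$ belongs to the epoch are determined before that round's type is drawn. The round is a probe with probability $1-\kappa\ge1/2$. Including the survey rounds therefore at most doubles the expectation. ∎

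### A.4 Proof of Theorem 2

We will show that

$$\mathrm{Reg}\le C(\kappa+d\kappa^2)T. \tag{6}$$

This implies the theorem when $\nu\le\sqrt T$, since then $h\le C\log(NT)$. When $\nu>\sqrt T$, the theorem follows from $\mathrm{Reg}\le4T$. The same trivial bound gives (6) if $\kappa>1/2$. So assume $\kappa\le1/2$, which implies $d\le T$ and $n\le2T/d$.

Let $v_t\in H_t^\perp$ be a unit or zero vector that is chosen at the start of each epoch and held fixed during it. Summing Lemma 2 over epochs, and using $s_t\le\sqrt{s_t}$ and Lemma 1, gives

$$\mathbb E\sum_{t=1}^Ts_t\,v_t^\top S_tv_t\le\frac{Ch^2}{\eta}\,\mathbb EK\le Ch^2\ell^6\nu\sqrt{dT}=C\kappa^2T. \tag{7}$$

Fix a feasible $p$ and let $u=\sqrt{1-\kappa}\,p$. Replacing the comparator $p$ by $u$ costs at most $3\kappa T$.

**The cost of exploration.** Survey rounds contribute at most $4\kappa T$ to $\mathbb E\sum_t[f_t(p_t)-f_t(\mu_t)]$.

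In a probe round, $p_t-\mu_t$ is conditionally centered, lies in $H_t^\perp$, and has squared length at most $s_t$. Its expected cost is therefore at most $s_t\,\mathrm{tr}(\Pi_tS_t\Pi_t)$. This matrix has range in $\Pi_tE$, which has dimension at most $d$. Applying (7) to each vector of an orthonormal basis of that space,

$$\mathbb E\sum_t[f_t(p_t)-f_t(\mu_t)]\le4\kappa T+Cd\kappa^2T. \tag{8}$$

**The gradient inside $H_t$.** In a survey round with $k=\dim H_t\ge1$, odd moments of $\xi$ vanish and $\mathbb E\xi\xi^\top=(I-\Pi_t)/k$. Expanding $f_t((\chi\mu_t+\xi)/2)$ gives

$$\mathbb E[R_t(p_t)\xi]=-\frac{(I-\Pi_t)c_t}{2k},\qquad\mathbb E[\chi R_t(p_t)\xi]=\frac{(I-\Pi_t)S_t\mu_t}{2k}.$$

Hence $\mathbb E[g_t\mid\text{past}]=(I-\Pi_t)\nabla f_t(\mu_t)$, which also holds when $k=0$. By Lemma 1, $\mathbb E\|g_t\|^2\le C\nu^2d^2\ell^2/\kappa$.

Put $\tilde g_t=g_t+\kappa\mu_t/s_t$. The added term has norm at most $1$, because $s_t\ge\kappa$. The projected gradient inequality (Zinkevich, 2003) gives

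$$\mathbb E\sum_t\langle\tilde g_t,\mu_t-u\rangle\le\frac1{2\beta}+\frac\beta2\sum_t\mathbb E\|\tilde g_t\|^2\le C\nu d\ell\sqrt{T/\kappa}.$$

Since $\Pi_t\mu_t=0$ and $\|u\|\le1$,

$$2\langle\mu_t,\mu_t-u\rangle=\|\mu_t-u\|^2+\|\mu_t\|^2-\|u\|^2\ge\|\Pi_tu\|^2-s_t .$$

Combining the last two displays,

$$\mathbb E\sum_t\langle(I-\Pi_t)\nabla f_t(\mu_t),\mu_t-u\rangle\le C\nu d\ell\sqrt{\frac T\kappa}+\frac{\kappa T}2-\mathbb E\sum_t\frac{\kappa\|\Pi_tu\|^2}{2s_t}. \tag{9}$$

**The gradient outside $H_t$.** The rest of the linearized regret is

$$\langle\Pi_t\nabla f_t(\mu_t),\mu_t-u\rangle=-2\mu_t^\top S_t\Pi_tu+c_t^\top\Pi_tu .$$

Take $v_t=\Pi_tu/\|\Pi_tu\|$, or $v_t=0$ if $\Pi_tu=0$. Cauchy–Schwarz for the form $S_t$ gives

$$2|\mu_t^\top S_t\Pi_tu|\le2\|\Pi_tu\|\sqrt{v_t^\top S_tv_t}\le\frac{\kappa\|\Pi_tu\|^2}{2s_t}+\frac{2s_t}\kappa\,v_t^\top S_tv_t. \tag{10}$$

The first term on the right cancels against the negative term in (9). By (7), the second has expected sum at most $C\kappa T$.

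Survey prices have conditional mean zero. So the increment of $w^0$ in round $t$ has conditional mean $\kappa\eta_0\Pi_tc_t$. Before its last update in an epoch, $w^0$ has norm at most $1$. Its final norm is therefore at most $2+\eta_0^2\sum\|q_t\|^2$, where the sum runs over that epoch's surveys. Adding over epochs,

$$\mathbb E\sum_tc_t^\top\Pi_tu\le\frac{2\,\mathbb EK+4\nu^2\eta_0^2\kappa T}{\kappa\eta_0}=8\nu\sqrt{\frac n\kappa}\Big(2\,\mathbb EK+\frac T{16n}\Big)\le C\nu d\ell\sqrt{\frac T\kappa}. \tag{11}$$

**Conclusion.** Convexity gives $f_t(\mu_t)-f_t(u)\le\langle\nabla f_t(\mu_t),\mu_t-u\rangle$. By (8)–(11),

$$\mathrm{Reg}\le C\big(\kappa T+d\kappa^2T+\nu d\ell\sqrt{T/\kappa}\big).$$

The definition of $\kappa$ gives $\nu d\ell\sqrt{T/\kappa}\le\sqrt d\,\kappa^{3/2}T\le(\kappa+d\kappa^2)T$. This proves (6). ∎

### A.5 Proof of Theorem 3

The market we construct has $k=d-1$ weak features, of which only one random combination is profitable. We show that the seller can amplify only a small fraction of them.

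For a small universal constant $c_1$ chosen below, set

$$\rho=\frac{c_1k\log N}{T},\qquad a=\min\Big\{\frac1{288},\ \Big(\frac{2\sigma\sqrt\rho}9\Big)^{1/2}\Big\},\qquad\theta=\frac{9a^2}{2\sigma}\le\sqrt\rho .$$

It suffices to prove $\mathrm{Reg}\ge aT/512$. Throughout, $o(1)$ denotes a quantity that tends to zero as $C_1\to\infty$ with $c_1$ fixed, uniformly in the other parameters and the strategy.

**Step 1: A random market.** Draw the following independently:

- a matrix $\Theta\in\mathbb R^{(N-1)\times k}$ with i.i.d. $\mathcal N(0,1/N)$ entries;
- a vector $\gamma\sim\mathcal N(0,I_k/k)$;
- scalars $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,1/(kT))$.

Let $\tilde\zeta_t=\zeta_t\mathbf 1\{|a\zeta_t|\le1/2\}$. Write prices as $p=(x,y)\in\mathbb R\times\mathbb R^{N-1}$, and define

$$c_t=\begin{pmatrix}\frac12+a\tilde\zeta_t\\0\end{pmatrix},\qquad B_t=B=\frac12\begin{pmatrix}1&2a(\Theta\gamma)^\top\\0&9a^2\Theta\Theta^\top\end{pmatrix}.$$

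Let $\mathcal V$ be the event that $1/4\le\|\gamma\|\le3$ and all singular values of $\Theta$ lie in $[1/2,2]$. Markov's inequality gives $\Pr(\|\gamma\|>3)\le1/9$. The Chernoff bound gives $\Pr(\|\gamma\|<1/4)\le(e^{15/16}/16)^{k/2}\le0.4$.

The singular values of an $m\times j$ standard Gaussian matrix, $m\ge j$, lie within $\sqrt j+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Hence $\Pr(\mathcal V)\ge1/3$ for large $C_1$.

On $\mathcal V$ we have $\|c_t\|\le1$, $\|B\|\le\frac12(1+12a+36a^2)\le1$, and

$$2p^\top Bp\ge(x+a\gamma^\top\Theta^\top y)^2\ge0 .$$

The market therefore satisfies (A1)–(A4), with $E=\mathbb R\oplus\mathrm{span}(\Theta)$.

Let $\bar f(p)=p^\top Bp-x/2$, and let $p^*$ minimize $\bar f$ over the unit ball. On $\mathcal V$, completing the square gives $2\bar f(p)\ge-\frac14+a\gamma^\top\Theta^\top y$. At the feasible point $\big(\frac12,-\frac12\Theta\gamma/\|\Theta\gamma\|\big)$ we have $2\bar f\le-\frac14-\frac a{16}+9a^2\le-\frac14-\frac a{32}$. So on $\mathcal V$, every feasible $p$ satisfies

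$$\bar f(p)-\bar f(p^*)\ge\frac a2\max\Big\{0,\ \frac1{32}-|\gamma^\top\Theta^\top y|\Big\}. \tag{12}$$

We will prove

$$\Pr\Big(\mathcal V\ \text{ and }\ \sum_t|\gamma^\top\Theta^\top y_t|\le T/64\Big)\ge\frac14. \tag{13}$$

This is enough. Each $\tilde\zeta_t$ is centered and independent of $(p_t,\Theta,\gamma)$. So conditionally on $\mathcal V$, the expected regret against $p^*$ equals that computed with $\bar f$. By (12) and (13), it is at least $aT/512$. Some fixed realization of $(\Theta,\gamma,\zeta)$ in $\mathcal V$ then has at least this regret.

**Step 2: A discretized experiment.** Fix a $(1/N)$-net of the ball of radius $2$ in $\mathbb R^k$, consisting of at most $(5N)^k$ points of that ball. Let $\alpha_t$ be a net point nearest to $\Theta^\top y_t$. In the discretized experiment, the strategy receives the demands

$$\Big(\tfrac12(1-x_t)-a(\gamma^\top\alpha_t-\zeta_t),\ \ -\sigma\theta\,\Theta\alpha_t\Big)+\epsilon_t. \tag{14}$$

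The true demands have the same form, with $\Theta^\top y_t$ and $\tilde\zeta_t$ in place of $\alpha_t$ and $\zeta_t$.

Fix $(\Theta,\gamma)$ in $\mathcal V$, so that $\|\alpha_t-\Theta^\top y_t\|\le1/N$. Removing the truncation of the $\zeta_t$ changes the law of the transcript by at most $4a^2$ in total variation, by Chebyshev's inequality. After that, the two experiments have conditionally Gaussian observations with equal covariances. The chain rule bounds their Kullback–Leibler divergence by

$$T\Big(\frac{9kT}{2N^2}+\frac{2\rho}N\Big)=o(1).$$

By Pinsker's inequality, the total variation distance between the true and discretized transcripts is at most $1/24$ for large $C_1$. Steps 3 and 4 concern the discretized experiment, without conditioning on $\mathcal V$.

**Step 3: Few directions are amplified.** Let $G_t=\sum_{i\le t}\alpha_i\alpha_i^\top$ and $J_t=N^{-1/2}I+G_t$. We claim that with probability $1-o(1)$,

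$$\alpha_t^\top J_{t-1}^{-1}\alpha_t\le25\rho\qquad\text{for all }t\le T. \tag{15}$$

Let $\Xi$ be the $(N-1)\times T$ matrix whose columns hold the last $N-1$ coordinates of the vectors $-\epsilon_t/\sigma$. Its entries are i.i.d. $\mathcal N(0,1/N)$, so $\|\Theta\|,\|\Xi\|\le2$ with probability $1-o(1)$. Condition on all randomness other than $(\Theta,\Xi)$, including the strategy's random seed.

Fix $t$ and a *deterministic* list of net points $A=[\alpha_1,\dots,\alpha_{t-1}]$, and put $G=AA^\top$. Feed the strategy the observations (14) generated by this list. Its next choice $y_t$ is then a function of $O=\theta\Theta A+\Xi_{<t}$, where $\Xi_{<t}$ consists of the first $t-1$ columns of $\Xi$.

Gaussian regression, applied row by row, gives $\Theta=\widehat\Theta+\Delta$ with

$$\widehat\Theta^\top=(I+\theta^2G)^{-1}\theta AO^\top=(I+\theta^2G)^{-1}\big(\theta^2G\Theta^\top+\theta A\Xi_{<t}^\top\big).$$

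The residual $\Delta$ is independent of $O$, and its rows are independent $\mathcal N(0,(I+\theta^2G)^{-1}/N)$ vectors. Since $\|y_t\|\le1$,

$$\Pr\big(\|\Delta^\top y_t\|^2>\rho/\sqrt N\big)\le\Pr\big(\chi^2_k>\rho\sqrt N\big)\le2^{k/2}e^{-\rho\sqrt N/4}.$$

There are at most $T(5N)^{kT}$ choices of $t$ and the list, while $\rho\sqrt N\ge c_1\sqrt{C_1}\,kT\log N$. So with probability $1-o(1)$, we have $\|\Delta^\top y_t\|^2\le\rho/\sqrt N$ for all of them at once. This includes the lists that arise in the actual run.

For those lists $G=G_{t-1}$, and diagonalizing $G$ shows that

$$\|J_{t-1}^{-1/2}(I+\theta^2G)^{-1}\theta^2G\|\le\theta/2,\qquad\|J_{t-1}^{-1/2}(I+\theta^2G)^{-1}A\|\le1 .$$

On the events above, it follows that $\|J_{t-1}^{-1/2}\widehat\Theta^\top y_t\|\le3\theta$. Using $\|J_{t-1}^{-1/2}\|\le N^{1/4}$ for the residual and for the rounding error,

$$\|J_{t-1}^{-1/2}\alpha_t\|\le3\theta+\sqrt\rho+N^{-3/4}\le5\sqrt\rho$$

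when $C_1$ is large. This proves (15).

When (15) holds,

$$\log\det(I+\sqrt N\,G_T)=\sum_t\log\big(1+\alpha_t^\top J_{t-1}^{-1}\alpha_t\big)\le25c_1k\log N .$$

At most $100c_1k$ eigenvalues of $G_T$ can then exceed $N^{-1/4}$. Since $TN^{-1/4}=o(1)$,

$$\delta:=\frac1k\,\mathbb E\,\mathrm{tr}\big[TG_T(I+TG_T)^{-1}\big]\le100c_1+o(1). \tag{16}$$

**Step 4: The profitable direction is missed.** Condition on $\Theta$, all the $\epsilon_t$, the strategy's seed, and the numbers $\gamma^\top\alpha_t-\zeta_t$ for $t\le T$. Given the first three, each $\alpha_t$ is determined by the earlier numbers. This is Gaussian linear regression with an adaptive design, so the posterior law of $\gamma$ is $\mathcal N\big(\hat\gamma,(I+TG_T)^{-1}/k\big)$ for some $\hat\gamma$.

The identity $\mathbb E\|\gamma\|^2=1$ now gives $\mathbb E\|\hat\gamma\|^2=\delta$. Because $\|G_T\|\le4T$,

$$\mathbb E\,\frac1T\sum_t(\gamma^\top\alpha_t)^2=\frac1T\,\mathbb E\Big[\hat\gamma^\top G_T\hat\gamma+\frac1k\mathrm{tr}\big(G_T(I+TG_T)^{-1}\big)\Big]\le5\delta .$$

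By Cauchy–Schwarz and Markov's inequality, $\sum_t|\gamma^\top\alpha_t|>T/128$ has probability at most $5\cdot128^2\,\delta$. By (16), this is at most $1/24$ if we first take $c_1$ small and then take $C_1$ large.

On $\mathcal V$ we also have $|\gamma^\top(\Theta^\top y_t-\alpha_t)|\le3/N\le1/128$. So the event in (13) has probability at least $1/3-1/24$ in the discretized experiment. By Step 2, it has probability at least $1/4$ in the true one. ∎

## Appendix B. Notation Glossary

| Symbol | Meaning |
|---|---|
| $N,\ d,\ T$ | Numbers of products, latent features and rounds |
| $b,\ r$ | Bounds on the demand parameters and the prices |
| $\sigma^2,\ \nu$ | Bound on the total noise variance, and $1+\sigma/(br)$ |
| $E$ | Span of the latent features |
| $S_t,\ f_t$ | Symmetric part of $B_t$, and expected negative revenue |
| $H_t,\ \Pi_t$ | Subspace found so far, and projector onto its complement |
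| $\mu_t,\ s_t$ | Central price, and its slack $1-\lVert\mu_t\rVert^2$ |
| $w^0$ | Accumulated baseline demand outside $H_t$ |
| $w^j,\ \lambda_j$ | The $j$th power iterate and its step size, $1\le j\le L$ |
| $n,\ K$ | Maximum length of an epoch, and number of epochs |
| $\kappa$ | Survey probability, minimum slack and barrier weight |
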